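\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\Par}{\mathsf{P}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\SF}{\mathsf{SF}_+}
\newcommand{\cuU}{\mathscr{U}}
\newcommand{\cuL}{\mathscr{L}}
\newcommand{\cuE}{\mathscr{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bA}{\boldsymbol{A}}
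\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\salg}{\boldsymbol{\sigma}^{\mathrm{alg}}}

\title{Optimization of Mean-field Spin Glasses: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Alaoui, Montanari and Sellke proved that the Ising mixed $p$-spin Hamiltonian can be optimized, with a bounded number of gradient evaluations, up to the infimum of the Parisi functional over order parameters that need not be monotone. Their theorem assumes that this infimum is attained.

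We give a short and self-contained proof, which also removes that assumption and shows that $O(\varepsilon^{-2})$ gradients suffice for accuracy $\varepsilon$. The algorithm takes exactly orthogonal steps, so that its analysis reduces to the law of large numbers for i.i.d.\ variables. Its non-linearities come from a separating hyperplane in finite dimension and from exchanging two adjacent Gaussian variables. The proof uses no state evolution, no stochastic calculus and no regularity theory for the Parisi PDE.
\end{abstract}

\section{Introduction}

Let $\bG^{(p)}\in(\R^N)^{\otimes p}$, $p\ge2$, be independent tensors with i.i.d.\ standard normal entries. The mixed $p$-spin Hamiltonian and its normalized maximum over $\Sigma_N=\{-1,+1\}^N$ are
\begin{equation}\label{eq:H}
H_N(\bx)=\sum_{p\ge2}\frac{c_p}{N^{(p-1)/2}}\ip{\bG^{(p)}}{\bx^{\otimes p}},
\qquad
\OPT_N=\frac1N\max_{\bsigma\in\Sigma_N}H_N(\bsigma).
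\end{equation}
The mixture $\xi(t)=\sum_{p\ge2}c_p^2t^p$ is taken to be non-zero, and finite at some $t>1$. In particular the $c_p$ decay exponentially. The question is how large a value of $H_N/N$ an efficient algorithm can find in $\Sigma_N$.

The answer is expressed through the Parisi functional. Let $\SF$ be the set of functions $\gamma:[0,1)\to\R_{\ge0}$ that are constant on each interval $[a,b)$ of some finite partition. For $\gamma\in\SF$, the Parisi PDE
\begin{equation}\label{eq:PDE}
\partial_t\Phi_\gamma+\tfrac12\xi''(t)\big(\partial_x^2\Phi_\gamma+\gamma(t)(\partial_x\Phi_\gamma)^2\big)=0,
\qquad \Phi_\gamma(1,x)=|x|,
\end{equation}
is solved by the Cole--Hopf formula: if $\gamma=c$ on $[a,b)$ and $g$ is standard normal, then
\begin{equation}\label{eq:CH}
\Phi_\gamma(t,x)=\frac1c\log\E\exp\Big\{c\,\Phi_\gamma\big(b,x+\sqrt{\xi'(b)-\xi'(t)}\,g\big)\Big\},\qquad t\in[a,b).
\end{equation}
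For $c=0$ the right side is read as a plain expectation. By induction over the intervals, $\Phi_\gamma(t,\cdot)$ is even and $1$-Lipschitz. Set
\begin{equation}\label{eq:P}
\Par(\gamma)=\Phi_\gamma(0,0)-\frac12\int_0^1t\,\xi''(t)\gamma(t)\,\de t .
\end{equation}
For any other non-negative $\gamma\in L^1(\xi''(t)\de t)$, the value $\Par(\gamma)$ is defined by continuity in this space. Two classes of such functions matter here:
\begin{align*}
\cuU&=\Big\{\gamma\ge0:\ \gamma\text{ is non-decreasing},\ \textstyle\int_0^1\gamma<\infty\Big\},\\
\cuL&=\Big\{\gamma\ge0:\ \xi''\gamma\text{ has bounded variation on $[0,t]$ for all $t<1$},\ \textstyle\int_0^1\xi''\gamma<\infty\Big\}.
\end{align*}
The first gives the true maximum, by the following result, which we use only for Corollary~\ref{cor:nogap}.

\begin{theorem}[Auffinger and Chen \cite{AC17}]\label{thm:AC}
Almost surely, $\OPT_N\to\inf_{\gamma\in\cuU}\Par(\gamma)$ as $N\to\infty$.
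\end{theorem}

The second class contains $\SF$ and gives the algorithmic value
\begin{equation}\label{eq:ALG}
\ALG=\inf_{\gamma\in\cuL}\Par(\gamma)=\inf_{\gamma\in\SF}\Par(\gamma).
\end{equation}
This number is finite: replacing the terminal value $|x|$ by $x$ in \eqref{eq:CH} gives $\Phi_\gamma(0,0)\ge\frac12\int\xi''\gamma$, so $\Par\ge0$. The main theorem of El Alaoui, Montanari and Sellke \cite[Theorem 3]{EMS} states that, if the infimum over $\cuL$ is attained, then the energy $\ALG-\varepsilon$ can be reached at essentially the cost of $C(\varepsilon)$ evaluations of $\nabla H_N$.

We prove this theorem, without the attainment hypothesis, in three steps.
\begin{enumerate}
\item Along a path with exactly orthogonal steps of prescribed lengths, the increments of $\nabla H_N$ yield independent standard Gaussian vectors at finite $N$. Hence a $\{\pm1\}$-valued function $M$ of finitely many Gaussians defines an algorithm, and the law of large numbers gives its energy. This replaces the state evolution for tensors, the diffusion limit and the rounding procedure of \cite[Appendix A and Section 5]{EMS}.
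\item Formula \eqref{eq:CH} and a separating hyperplane produce a function $M$ of nearly the right value, whose Doob martingale has variances \emph{at least} as large as required.
\item Excess variance is removed, with no loss of value, by exchanging two adjacent arguments of $M$. The last two steps replace the regularity theory, the first variation and the full-support theorem of \cite[Section 6]{EMS}.
\end{enumerate}
The whole proof is in Sections~\ref{sec:alg}--\ref{sec:var}. Section~\ref{sec:control} adds two complements: the optimality of $\ALG$ within this class of algorithms, and the case without overlap gap.

\subsection{Further background}

Optimization by orthogonal increments is due to Subag \cite{Sub21} for spherical models. Montanari \cite{Mon19} introduced incremental message passing for the Sherrington--Kirkpatrick (SK) model. It was extended to general mixtures in \cite{EMS} and to external fields by Sellke \cite{Sel24}. From these works we keep the basic idea: each coordinate follows a martingale driven by the increments of the gradient. Jekel, Sandhu and Shi \cite{JSS24} analyze a different, Hessian-based algorithm for the SK model. For even mixtures, Huang and Sellke \cite{HS21} show that Lipschitz algorithms do not exceed $\ALG$. Huang, Sellke and Sun \cite{HSS26} describe thresholds of perceptron-type models by stochastic control.

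The closest precedent for step 1 is the coupling of Reeves \cite{Ree25} for Gaussian matrices. It orthogonalizes the queries, and uses auxiliary Gaussians to correct the answers in the directions already explored. Herman, Chakrabarti, Kim and Ozgul \cite{HCKO26} run this coupling as an algorithm for the SK model. Under a full-support hypothesis they obtain finite-$N$ guarantees, and a better dependence on $\varepsilon$ than ours, through detailed estimates on the Parisi diffusion. A related projection appears in \cite{EM20}. Our iteration applies the same device to gradient increments, for an arbitrary mixture. Its analysis combines the conditioning technique of Bolthausen \cite{Bol14} with the recentered Hamiltonian familiar from Subag's work \cite{Sub18}.

For step 2, the control problem over martingales, and the role of $\gamma$ as its Lagrange multiplier, come from \cite[Section 4]{EMS}; see also the discussion in \cite{Mou25}. Mourrat \cite{Mou23} used convex duality to turn the Parisi formula into a supremum over martingales, and \cite{CGKLM26} does so at zero temperature. Our separation argument is a finite-dimensional version of theirs, for non-monotone $\gamma$. In place of the control representation of Auffinger and Chen \cite{AC15}, it uses Talagrand's transport inequality \cite{Tal96} on the real line.

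Such duality arguments give inequality constraints, while the algorithm needs equalities. Step 3 closes this gap and is the main new ingredient. We do not know of an earlier use of it, or of an earlier proof of the theorem without the attainment hypothesis.

\subsection{Notations}

Vectors and tensors are in boldface. For $\bx,\by\in\R^N$ we put $\ip{\bx}{\by}_N=\ip{\bx}{\by}/N$ and $\|\bx\|_N^2=\ip{\bx}{\bx}_N$. Scalar functions act on vectors coordinate by coordinate. A standard Gaussian in a subspace is a centered Gaussian vector whose covariance is the orthogonal projection onto that subspace. ``With high probability'' means with probability $1-o(1)$ as $N\to\infty$, all other parameters being fixed. Numbered statements of \cite{EMS} refer to its arXiv version of January 2020.

\section{Achievability}

\subsection{Value achieved by a rule}

Fix an integer $K\ge2$. Let $\omega$ be uniform on $[0,1]$ and let $g_1,\dots,g_K$ be standard normal, all independent. Write $\cF_k=\sigma(\omega,g_1,\dots,g_k)$.

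\begin{definition}
A \emph{rule} of length $K$ is a random variable $M=f(\omega,g_1,\dots,g_K)$, where $f$ is Borel with values in $\{-1,+1\}$. We set $M_0=0$ and
\[
M_k=\E[M\,|\,\cF_k]=f_k(\omega,g_1,\dots,g_k)\quad(1\le k\le K),\qquad q_k=q_k(M)=\E M_k^2 .
\]
Here $f_k$ is obtained from $f$ by integrating out the last $K-k$ arguments. Thus $0=q_0\le q_1\le\dots\le q_K=1$. The rule is \emph{non-degenerate} if all these inequalities are strict. Its \emph{value} is
\begin{equation}\label{eq:value}
\cuE(M)=\sum_{k=1}^{K-1}\sqrt{\xi'(q_k)-\xi'(q_{k-1})}\;\E[Mg_{k+1}].
\end{equation}
\end{definition}

\begin{theorem}\label{thm:rule}
Let $M$ be a non-degenerate rule of length $K$, and let $\varepsilon>0$. There is a randomized algorithm that evaluates $\nabla H_N$ at no more than $K-1$ points of $[-1,1]^N$, performs $O(N)$ other operations, and returns $\salg\in\Sigma_N$ satisfying $|H_N(\salg)/N-\cuE(M)|\le\varepsilon$ with high probability.
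\end{theorem}

The algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:rule}.

\begin{remark}
As in \cite{EMS}, we count operations on real numbers. An arithmetic operation, a comparison, a square root, or a uniform or normal sample has unit cost. The algorithm contains a finite table of constants that depends neither on $N$ nor on the disorder. It plays the role of the minimizer and the PDE solution built into the algorithm of \cite{EMS}. We give no bound on its size in terms of $\varepsilon$.
\end{remark}

\subsection{The extended variational principle}

Let $\chi$ be the cost of evaluating $\nabla H_N$ at a point of $[-1,1]^N$. The main result is the following.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is a randomized algorithm of complexity at most
$\lceil16\,\xi'(1)/\varepsilon^2\rceil\,\chi+C(\xi,\varepsilon)N$
whose output $\salg\in\Sigma_N$ satisfies, with high probability,
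\[
\frac1NH_N(\salg)\ge\inf_{\gamma\in\cuL}\Par(\gamma)-\varepsilon .
\]
\end{theorem}

This contains \cite[Theorem 3]{EMS}, which assumes a minimizer and whose complexity bound has a further term for rounding. The proof is completed in Section~\ref{sec:var}. We also recover \cite[Corollary 2.2]{EMS}.

\begin{corollary}[No overlap gap]\label{cor:nogap}
Suppose that $\Par$ is minimized over $\cuU$ by a strictly increasing function. Then for every $\varepsilon>0$ an algorithm of complexity $C(\xi,\varepsilon)(\chi+N)$ returns $\salg\in\Sigma_N$ with $H_N(\salg)/N\ge\OPT_N-\varepsilon$ with high probability.
\end{corollary}

\subsection{Optimality}

No rule does better than $\ALG$. This is the counterpart, for the present algorithms, of the bound \cite[Theorem 4]{EMS} for message passing.

\begin{theorem}\label{thm:opt}
The supremum of $\cuE(M)$ over non-degenerate rules of all lengths equals $\ALG$.
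\end{theorem}

Theorem~\ref{thm:opt} and Corollary~\ref{cor:nogap} are proved in Section~\ref{sec:control}.

\section{The algorithm}\label{sec:alg}

\subsection{The general iteration}

Fix a non-degenerate rule $M$, a number $\rho\in(0,1)$, and $N>K$. The only purpose of $\rho$ is to keep the queries inside the cube. Put
\[
r_k=\rho^2q_k,\qquad s_k=\xi'(r_k)-\xi'(r_{k-1})>0 .
\]
Draw $\bomega$ uniformly from $[0,1]^N$, and standard Gaussian vectors $\bw^0,\dots,\bw^{K-1}\in\R^N$, independently of each other and of $H_N$. Start from $\bmm^0=\bzero$ and $\bg^1=\bw^0$. For $k=1,\dots,K$, compute
\begin{align}
\bff^k&=f_k(\bomega,\bg^1,\dots,\bg^k),\label{eq:it1}\\
\bd^k&=\sqrt{r_k-r_{k-1}}\;\frac{P_{k-1}^\perp\bff^k}{\|P_{k-1}^\perp\bff^k\|_N},\qquad \bmm^k=\bmm^{k-1}+\bd^k,\label{eq:it2}\\
\bg^{k+1}&=\frac1{\sqrt{s_k}}\,P_k^\perp\big(\nabla H_N(\bmm^k)-\nabla H_N(\bmm^{k-1})\big)+P_k\bw^k\qquad(\text{if }k<K).\label{eq:it3}
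\end{align}
Here $P_k$ is the orthogonal projection onto $V_k=\mathrm{span}(\bd^1,\dots,\bd^k)$, with $V_0=\{\bzero\}$, and $P_k^\perp=I-P_k$. If $\bff^k\in V_{k-1}$, we replace it in \eqref{eq:it2} by the first coordinate vector outside $V_{k-1}$. In every case the steps $\bd^k$ are orthogonal and $\|\bmm^k\|_N^2=r_k<1$. The output is
\[
\salg=\bff^K .
\]
It lies in $\Sigma_N$ because $f_K=f$.

\subsection{Choice of the non-linearities}

We use the time grid on which the increments of $\xi'$ are equal:
\begin{equation}\label{eq:grid}
s=\frac{\xi'(1)}K,\qquad \xi'(t_k)=ks,\qquad 0=t_0<t_1<\dots<t_K=1 .
\end{equation}
Since $\xi'$ is increasing and convex on $[0,1]$, its inverse is concave, and so
\begin{equation}\label{eq:concave}
2t_k\ge t_{k-1}+t_{k+1}\qquad(1\le k<K).
\end{equation}
If $q_k=t_k$ for all $k$, then $\cuE(M)=e(M)-\sqrt s\,\E[Mg_1]$, where
\[
e(M)=\sqrt s\;\E\big[M(g_1+\dots+g_K)\big].
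\]
The benefit of this grid is that $e(M)$ does not change when the Gaussian arguments of $M$ are permuted. The rule that we run is supplied by the next statement.

\begin{proposition}\label{prop:exist}
For every $K\ge2$ there are rules $M^{(n)}$ of length $K$ such that $q_k(M^{(n)})\to t_k$ for all $k$, and $\lim_ne(M^{(n)})\ge\ALG-\sqrt s$.
\end{proposition}

\section{Proof of Theorem \ref{thm:rule}}\label{sec:rule}

We first record a standard estimate.

\begin{lemma}\label{lem:lip}
Almost surely, the series \eqref{eq:H} can be differentiated term by term on the ball $\|\bx\|_N\le1$. With high probability, $|H_N(\bx)-H_N(\by)|\le LN\|\bx-\by\|_N$ throughout this ball, where $L=6\sum_pp^2|c_p|$.
\end{lemma}

\begin{proof}
Let $\|\bG^{(p)}\|_{\rm op}$ be the maximum of $\ip{\bG^{(p)}}{\bv_1\otimes\dots\otimes\bv_p}$ over Euclidean unit vectors. It is at most twice the maximum over vectors in a $1/(2p)$-net of the sphere, and there is such a net with at most $(1+4p)^N\le e^{2pN}$ points. A union bound gives
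\[
\mathbb P\big(\|\bG^{(p)}\|_{\rm op}>6p\sqrt N\big)\le e^{2p^2N}e^{-9p^2N/2}\le e^{-2p^2N}.
\]
On the ball, the gradient of the $p$-th term of \eqref{eq:H} has Euclidean norm at most $p|c_p|\,\|\bG^{(p)}\|_{\rm op}$. The first claim follows from the Borel--Cantelli lemma, and the second by summing over $p$.
\end{proof}

\subsection{The law of the iterates}

Denote the Taylor remainder of the $k$-th step by
\[
R_k=H_N(\bmm^k)-H_N(\bmm^{k-1})-\ip{\nabla H_N(\bmm^{k-1})}{\bd^k}.
\]

\begin{lemma}\label{lem:gauss}
The vectors $\bomega,\bg^1,\dots,\bg^K$ are independent, and each $\bg^k$ is a standard Gaussian in $\R^N$. Moreover $\E R_k^2\le N\xi(1)$ for $1\le k\le K$.
\end{lemma}

\begin{proof}
Let $W_k^{(p)}$ be the span of the tensors $\bv_1\otimes\dots\otimes\bv_p$ having at least $p-1$ factors in $V_k$. These spaces increase with $k$, and $W_0^{(p)}=\{\bzero\}$. Write $\bG=(\bG^{(p)})_{p\ge2}$, and let $\Pi_k$ project each $\bG^{(p)}$ orthogonally onto $W_k^{(p)}$. Define
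\[
\cG_k=\sigma\big(\bomega,\ \bw^0,\dots,\bw^k,\ \Pi_1\bG,\dots,\Pi_k\bG\big),\qquad 0\le k<K.
\]
For $\bx\in V_k$, the gradient $\nabla H_N(\bx)$ is unchanged when $\bG$ is replaced by $\Pi_k\bG$. Hence, by induction, $\bg^{k+1}$, $\bd^{k+1}$ and $V_{k+1}$ are $\cG_k$-measurable. We claim that
\begin{equation}\label{eq:fresh}
\text{given $\cG_k$, the components of $(I-\Pi_k)\bG$ are independent standard Gaussians in $(W_k^{(p)})^\perp$.}
\end{equation}
This is clear for $k=0$. Assume it for $k-1$ and condition on $\cG_{k-1}$, which fixes $\Pi_k$. Then $(I-\Pi_k)\bG$, $(\Pi_k-\Pi_{k-1})\bG$ and $\bw^k$ are independent, and the first has the stated law. Passing to $\cG_k$ reveals only the other two. This proves \eqref{eq:fresh}.

Now fix $1\le k\le K$, condition on $\cG_{k-1}$, and write $\bmm=\bmm^{k-1}$, $r=r_{k-1}$. For $\by\perp V_{k-1}$ with $\|\by\|_N^2<1-r$, let
\[
R(\by)=H_N(\bmm+\by)-H_N(\bmm)-\ip{\nabla H_N(\bmm)}{\by}
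=\sum_{p\ge2}\frac{c_p}{N^{(p-1)/2}}\ip{\bG^{(p)}}{\bA_p(\by)} .
\]
Here $\bA_p(\by)$ is the sum of those terms in the expansion of $(\bmm+\by)^{\otimes p}$ that contain $\by$ at least twice. Each such term is orthogonal to $W_{k-1}^{(p)}$. By \eqref{eq:fresh}, $R$ is therefore a centered Gaussian process. As $\by,\by'\perp\bmm$, the covariance of $R(\by)$ and $R(\by')$ is
\[
N\sum_{p\ge2}c_p^2\sum_{j=2}^p\binom pj r^{p-j}\ip{\by}{\by'}_N^j=N\zeta\big(\ip{\by}{\by'}_N\big),
\qquad \zeta(t)=\xi(r+t)-\xi(r)-\xi'(r)t .
\]
The step $\bd^k$ is fixed by the conditioning. So $R_k=R(\bd^k)$ is centered, with variance $N\zeta(r_k-r)\le N\xi(1)$.

Let $k<K$. For $\bv\perp V_k$ we have $\ip{\bv}{\nabla H_N(\bmm^k)-\nabla H_N(\bmm^{k-1})}=\partial_{\bv}R(\bd^k)$. For $\bv,\bv'\perp V_k$, the covariance of two such derivatives is
\[
\zeta'(r_k-r)\ip{\bv}{\bv'}+\frac1N\zeta''(r_k-r)\ip{\bv}{\bd^k}\ip{\bv'}{\bd^k}=s_k\ip{\bv}{\bv'} .
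\]
Thus the first term of \eqref{eq:it3} is a standard Gaussian in $V_k^\perp$. The second is an independent standard Gaussian in $V_k$. It follows that $\bg^{k+1}$ is a standard Gaussian in $\R^N$ independent of $\cG_{k-1}$, and hence of $\bomega,\bg^1,\dots,\bg^k$.
\end{proof}

In other words, the $N$ rows $(\omega_i,g_i^1,\dots,g_i^K)$ are i.i.d.\ copies of $(\omega,g_1,\dots,g_K)$. As a consequence, the orthogonalization in \eqref{eq:it2} has almost no effect.

\begin{lemma}\label{lem:GS}
For $1\le k\le K$, $\|\bmm^k-\rho\bff^k\|_\infty\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\bDelta^k=\bff^k-\bff^{k-1}$, with $\bff^0=\bzero$. By the law of large numbers and the orthogonality of martingale increments, the Gram matrix $(\ip{\bDelta^j}{\bDelta^k}_N)_{j,k}$ converges in probability to the diagonal matrix with entries $q_k-q_{k-1}>0$. So with high probability the $\bDelta^k$ are linearly independent, and then \eqref{eq:it2} is the Gram--Schmidt procedure applied to them. In that case $\bd^k=\sum_{j\le k}b_{kj}\bDelta^j$, where the $b_{kj}$ are continuous functions of the Gram matrix. At the limiting matrix they equal $\rho\mathbf 1_{j=k}$. Since $\|\bDelta^j\|_\infty\le2$, we get $\|\bd^k-\rho\bDelta^k\|_\infty\to0$ in probability. Now sum over the steps.
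\end{proof}

\subsection{Value achieved by the algorithm}

Call a rule \emph{simple} if there is a finite partition of $\R$ into intervals such that $f$ depends only on which intervals contain its arguments. Every Borel set is approximated in measure by finite unions of boxes, so every rule is an $L^2$ limit of simple rules. The numbers $q_k$ and $\cuE$ are continuous in $L^2$. It is therefore enough to prove Theorem~\ref{thm:rule} for a simple non-degenerate rule.

For such a rule, each $f_k$ is evaluated with a bounded number of comparisons and a table look-up. Since $\nabla H_N(\bzero)=\bzero$, the iteration needs the gradients at $\bmm^1,\dots,\bmm^{K-1}$ and $O(N)$ other operations. If one of these points leaves $[-1,1]^N$, the algorithm stops and returns $(1,\dots,1)$. By Lemma~\ref{lem:GS} and $|f_k|\le1$, this has vanishing probability, so we may analyze the iteration without stopping.

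For $j<k$ we have $\bd^k\perp V_j$, so \eqref{eq:it3} gives
\[
\ip{\nabla H_N(\bmm^j)-\nabla H_N(\bmm^{j-1})}{\bd^k}=\sqrt{s_j}\,\ip{\bg^{j+1}}{\bd^k}.
\]
Summing over $1\le j<k\le K$ yields the exact identity
\begin{equation}\label{eq:energy}
H_N(\bmm^K)-\sum_{k=1}^KR_k=\sum_{k=1}^K\ip{\nabla H_N(\bmm^{k-1})}{\bd^k}
=\sum_{j=1}^{K-1}\sqrt{s_j}\,\ip{\bg^{j+1}}{\bmm^K-\bmm^j}.
\end{equation}
By Lemma~\ref{lem:gauss}, $R_k/N\to0$ in probability. By Lemma~\ref{lem:GS} and the law of large numbers,
\[
\ip{\bg^{j+1}}{\bmm^K-\bmm^j}_N\longrightarrow\rho\,\E[g_{j+1}(M-M_j)]=\rho\,\E[Mg_{j+1}],
\qquad \|\salg-\bmm^K\|_N\longrightarrow1-\rho
\]
in probability. Together with Lemma~\ref{lem:lip}, this shows that with high probability
\[
\bigg|\frac1NH_N(\salg)-\rho\sum_{j=1}^{K-1}\sqrt{\xi'(\rho^2q_j)-\xi'(\rho^2q_{j-1})}\;\E[Mg_{j+1}]\bigg|\le2L(1-\rho).
\]
Taking $\rho$ close enough to $1$ proves Theorem~\ref{thm:rule}.\qed

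\section{Analysis of the variational principle and proof of Theorem \ref{thm:main}}\label{sec:var}

Fix $K\ge2$ and the grid \eqref{eq:grid}. Call a rule \emph{centered} if $\E[M\,|\,\omega]=0$, so that $M_0,\dots,M_K$ is a martingale. Let
\[
S=\text{closure of }\big\{\big(e(M),q_1(M),\dots,q_{K-1}(M)\big):\ M\text{ is a centered rule}\big\}\subseteq\R^K .
\]
We write points of $S$ as $(e,q)$, with the convention $q_0=0$, $q_K=1$.

The set $S$ is bounded, hence compact. It is also convex. Indeed, given centered rules $f,\tilde f$ and $\theta\in(0,1)$, use $f(\omega/\theta,\cdot)$ when $\omega<\theta$ and $\tilde f((\omega-\theta)/(1-\theta),\cdot)$ otherwise. This rule is centered. Because $\omega$ is measurable with respect to every $\cF_k$, its $e$ and $q_k$ are the corresponding convex combinations.

\subsection{Duality}

The following is the one-dimensional transport inequality of Talagrand \cite{Tal96}. We include his proof.

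\begin{lemma}\label{lem:T2}
Let $\psi:\R\to\R$ be Lipschitz and $g$ standard normal. Let $T$ be the increasing map for which $T(g)$ has density proportional to $\exp(\psi(y)-y^2/2)$. Then
\[
\log\E \exp\psi(g)\le\E\psi(T(g))-\tfrac12\E(T(g)-g)^2 .
\]
\end{lemma}

\begin{proof}
Both densities are positive and continuous, so $T$ is $C^1$ with $T'>0$. The change of variables formula says that, for every $y$,
\[
\log\E\exp\psi(g)=\psi(T(y))-\tfrac12T(y)^2+\tfrac12y^2+\log T'(y).
\]
Bound $\log T'$ by $T'-1$, put $y=g$, and take expectations. Gaussian integration by parts gives $\E T'(g)=\E[gT(g)]$; it applies since $T'\ge0$ and $T(g)\in L^2$. As $\E g^2=1$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:lagr}
For any $\gamma_1,\dots,\gamma_{K-1}>0$ there is a centered rule $M$ with
\[
e(M)+\frac s2\sum_{k=1}^{K-1}\gamma_k\big(q_k(M)-t_k\big)\ge\ALG-\sqrt s .
\]
\end{lemma}

\begin{proof}
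Let $\gamma\in\SF$ equal $0$ on $[0,t_1)$ and $\gamma_k$ on $[t_k,t_{k+1})$. Put $\phi_k=\Phi_\gamma(t_k,\cdot)$. By \eqref{eq:CH}, $\phi_0(0)=\E\phi_1(\sqrt s\,g)\le\phi_1(0)+\sqrt s$. Also $\int_{t_k}^{t_{k+1}}t\,\xi''(t)\,\de t\ge st_k$. Therefore
\begin{equation}\label{eq:l1}
\ALG\le\Par(\gamma)\le\sqrt s+\phi_1(0)-\frac s2\sum_{k=1}^{K-1}\gamma_kt_k .
\end{equation}
Let $T_{k,x}$ be the map of Lemma~\ref{lem:T2} for $\psi(y)=\gamma_k\phi_{k+1}(x+\sqrt s\,y)$. For this $\psi$, the left side in that lemma is $\gamma_k\phi_k(x)$. The map is jointly continuous in $(x,y)$, and $\E T_{k,x}(g)^2$ is bounded in $x$ because $\phi_{k+1}$ is Lipschitz. Define $X_1=0$ and
\[
X_{k+1}=X_k+\sqrt s\,T_{k,X_k}(g_k)=:X_k+\sqrt s\,g_k+a_k,\qquad1\le k<K .
\]
Then $X_k$ is independent of $g_k$, and $a_k\in L^2$ is $\cF_k$-measurable. Lemma~\ref{lem:T2}, applied conditionally on $X_k$, gives
\begin{equation}\label{eq:l2}
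\E\phi_k(X_k)\le\E\phi_{k+1}(X_{k+1})-\frac{\E a_k^2}{2s\gamma_k}.
\end{equation}
Take $M=\mathrm{sign}(X_K)$, with $\mathrm{sign}(0)=1$. It depends neither on $\omega$ nor on $g_K$. Since the $\phi_k$ are even, the transition densities of the Markov chain $(X_k)$ are invariant under $(x,x')\mapsto(-x,-x')$. So $X_K$ has a symmetric density, and $M$ is centered. Sum \eqref{eq:l2} over $k$, and use $\phi_K(X_K)=MX_K=M\sum_{k<K}(\sqrt s\,g_k+a_k)$. We obtain
\[
\phi_1(0)\le e(M)+\sum_{k=1}^{K-1}\E\Big[M_ka_k-\frac{a_k^2}{2s\gamma_k}\Big]
\le e(M)+\frac s2\sum_{k=1}^{K-1}\gamma_k\,\E M_k^2 .
\]
Inserting this in \eqref{eq:l1} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:sep}
The compact convex set $S_*=\{(e,q)\in S:\ e\ge\ALG-\sqrt s,\ \ q_k\ge t_k\text{ for all }k\}$ is not empty.
\end{lemma}

\begin{proof}
Let $z_*=(\ALG-\sqrt s,t_1,\dots,t_{K-1})$. If $S$ misses the closed orthant $z_*+\R_{\ge0}^K$, the two sets are strictly separated by a linear form $\lambda=(\lambda_0,\dots,\lambda_{K-1})$, which we take to be larger on the orthant. Being bounded below there, $\lambda$ has non-negative entries, and
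\[
\max_{z\in S}\ip{\lambda}{z-z_*}<0 .
\]
Since $S$ is bounded, this remains true after a small increase of all entries. We may thus assume that they are positive, and rescale so that $\lambda_0=1$. This contradicts Lemma~\ref{lem:lagr} with $\gamma_k=2\lambda_k/s$.
\end{proof}

\subsection{The exchange argument}

\begin{lemma}\label{lem:swap}
Let $(e,q)\in S$ and $1\le k<K$. There is a point $(e,q')\in S$ with $q'_j=q_j$ for all $j\ne k$ and
\[
q_k+q_k'\le q_{k-1}+q_{k+1}.
\]
\end{lemma}

\begin{proof}
By compactness of $S$, it suffices to treat a point that comes from a centered rule $M$. Let $M'$ be obtained from $M$ by exchanging the arguments $g_k$ and $g_{k+1}$. It is centered, and it has the same $e$ and the same $q_j$ for $j\neq k$. Put $q_k'=q_k(M')$, and consider
\[
A=\E[M\,|\,\cF_{k-1},g_k]-M_{k-1},\qquad B=\E[M\,|\,\cF_{k-1},g_{k+1}]-M_{k-1},\qquad D=M_{k+1}-M_{k-1}.
\]
Their second moments are $q_k-q_{k-1}$, $q_k'-q_{k-1}$ and $q_{k+1}-q_{k-1}$. Given $\cF_{k-1}$, the variables $A$ and $B$ are independent and centered, so $\E[AB]=0$. Both are conditional expectations of $D$, so $\E[DA]=\E A^2$ and $\E[DB]=\E B^2$. Hence
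\[
0\le\E(D-A-B)^2=\E D^2-\E A^2-\E B^2=q_{k+1}+q_{k-1}-q_k-q_k' .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
By Lemma~\ref{lem:sep}, we can choose $(e,q)\in S_*$ minimizing $\sum_kq_k$. By the definition of $S$, it is enough to show that $q_k=t_k$ for all $k$.

Suppose not, and let $k$ be the smallest index at which $q_k-t_k$ is maximal. Then $q_k>t_k$, so $1\le k<K$, and
\[
2(q_k-t_k)>(q_{k-1}-t_{k-1})+(q_{k+1}-t_{k+1}).
\]
Adding \eqref{eq:concave} gives $2q_k>q_{k-1}+q_{k+1}$. The point $(e,q')$ of Lemma~\ref{lem:swap} therefore has $q'_k<q_k$. A short move from $(e,q)$ toward $(e,q')$ stays in $S$ by convexity. It lowers $q_k$, keeps it above $t_k$, and changes no other coordinate. This contradicts minimality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The rules $M^{(n)}$ of Proposition~\ref{prop:exist} are non-degenerate for large $n$, and all the square roots in \eqref{eq:value} converge to $\sqrt s$. Since $|\E[M^{(n)}g_k]|\le1$ for every $k$,
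\begin{equation}\label{eq:final}
\liminf_{n\to\infty}\cuE(M^{(n)})\ge\lim_{n\to\infty}e(M^{(n)})-\sqrt s\ge\ALG-2\sqrt{\xi'(1)/K}.
\end{equation}
Take $K=1+\lceil16\,\xi'(1)/\varepsilon^2\rceil$. The right side is then strictly larger than $\ALG-\varepsilon/2$, so some non-degenerate rule of length $K$ has value at least $\ALG-\varepsilon/2$. Apply Theorem~\ref{thm:rule} to this rule with accuracy $\varepsilon/2$.\qed

\section{Stochastic control and proofs of the complements}\label{sec:control}

This section is not needed for Theorem~\ref{thm:main}. It rests on the representation of Auffinger and Chen \cite{AC15,AC17}; see also Jagannath and Tobasco \cite{JT16}. We recall the usual proof, which does not use monotonicity of $\gamma$. Let $(B_t)$ be a Brownian motion for a filtration $(\cH_t)$ satisfying the usual conditions, and let $Z_t=\int_0^t\sqrt{\xi''(u)}\,\de B_u$.

\begin{lemma}\label{lem:AC}
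For $\gamma\in\SF$,
\[
\Phi_\gamma(0,0)=\max_a\ \E\bigg[\Big|Z_1+\int_0^1\xi''(t)\gamma(t)a_t\,\de t\Big|-\frac12\int_0^1\xi''(t)\gamma(t)a_t^2\,\de t\bigg],
\]
where $a$ ranges over progressively measurable processes with $|a_t|\le1$. In particular, $\Par$ is convex, and Lipschitz in $L^1(\xi''(t)\de t)$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:CH} shows that $\Phi_\gamma$ is smooth on $[a,b)\times\R$ for each interval of the partition, and that $\partial_x^2\Phi_\gamma$ is bounded on $[0,\tau]\times\R$ for $\tau<1$. Let $X_t=Z_t+\int_0^t\xi''(u)\gamma(u)a_u\,\de u$. It\^o's formula and \eqref{eq:PDE} give
\[
\E\Phi_\gamma(\tau,X_\tau)=\Phi_\gamma(0,0)+\frac12\int_0^\tau\xi''(t)\gamma(t)\,\E\Big[a_t^2-\big(a_t-\partial_x\Phi_\gamma(t,X_t)\big)^2\Big]\de t .
\]
As $\tau\to1$ the left side tends to $\E|X_1|$. So every $a$ gives at most $\Phi_\gamma(0,0)$, with equality if $a_t=\partial_x\Phi_\gamma(t,X_t)$. This choice is admissible, since the resulting equation for $X$ has a bounded drift that is Lipschitz in $x$ on each $[0,\tau]$. For the last assertion, the expectation in the lemma is convex and Lipschitz in $\gamma$, uniformly in $a$.
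\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

The lower bound follows from \eqref{eq:final} as $K\to\infty$. The upper bound is a form of the weak duality of \cite[Section 4]{EMS}. Given a non-degenerate rule $M$, realize $\omega$ and $g_1$ as $\cH_0$-measurable variables, and set
\[
g_{k+1}=\frac{Z_{q_k}-Z_{q_{k-1}}}{\sqrt{\xi'(q_k)-\xi'(q_{k-1})}},\qquad1\le k<K .
\]
Then $\cuE(M)=\E[MZ_1]$. The control $a_t=M_k$ for $t\in[q_{k-1},q_k)$ is adapted, and $\E[Ma_t]=\E a_t^2=q_k\ge t$ on that interval. Lemma~\ref{lem:AC} and the bound $|x|\ge Mx$ give, for every $\gamma\in\SF$,
\[
\Phi_\gamma(0,0)\ge\E[MZ_1]+\frac12\int_0^1\xi''(t)\gamma(t)\,\E a_t^2\,\de t\ge\cuE(M)+\frac12\int_0^1t\,\xi''(t)\gamma(t)\,\de t .
\]
Thus $\cuE(M)\le\Par(\gamma)$, and we conclude by \eqref{eq:ALG}.\qed

\subsection{Proof of Corollary \ref{cor:nogap}}

Let $\gamma_*$ be a strictly increasing minimizer over $\cuU$. By Theorems~\ref{thm:AC} and~\ref{thm:main}, it suffices to show that $\Par(\gamma)\ge\Par(\gamma_*)$ for each $\gamma\in\SF$.

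Write $\gamma=\sum_{i=1}^nb_i\mathbf 1_{[\tau_{i-1},\tau_i)}$ with $0=\tau_0<\dots<\tau_n=1$, and let $\eta>0$ be small. The compact intervals $[\gamma_*(\tau_{i-1}),\gamma_*(\tau_i-\eta)]$ are disjoint, by strict monotonicity. So there is a Lipschitz function $F:\R\to[0,\max_ib_i]$ equal to $b_i$ on the $i$-th of them. For small $\theta>0$ the map $x\mapsto(1-\theta)x+\theta F(x)$ is increasing, and hence $(1-\theta)\gamma_*+\theta F\circ\gamma_*\in\cuU$. Minimality and convexity give
\[
\Par(\gamma_*)\le(1-\theta)\Par(\gamma_*)+\theta\,\Par(F\circ\gamma_*),
\]
that is, $\Par(\gamma_*)\le\Par(F\circ\gamma_*)$. The function $F\circ\gamma_*$ is bounded by $\max_ib_i$, and it equals $\gamma$ outside a set of measure at most $n\eta$. Let $\eta\to0$ and use the continuity of $\Par$.\qed

\end{document}
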